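# GREEDY REGRESSION GRAPHS COMPETE WITH OPTIMAL OBLIQUE TREES UNDER LOG-CONCAVE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the merge-and-split regression algorithm of Caponnetto and Smale, run with the best half-space at every step. Suppose that the outputs are bounded and that the law of the inputs is at most $\Lambda$ times a log-concave probability measure. We prove that the algorithm comes within $\varepsilon$ of the risk of the best oblique tree of depth $h$ after a number of splits which is polynomial in $2^h$, $1/\varepsilon$ and $\Lambda$, and independent of the dimension. The regression function is arbitrary. The sample size is nearly linear in the dimension, although the search for a best half-space may take time exponential in it. The proof shows that every such tree satisfies a weak learning hypothesis outside a set of measure $\varepsilon$, with constant $[C(1+h^{-1}\log(\Lambda/\varepsilon))]^h$. For even $h$, $\Lambda=1$ and $\varepsilon\le e^{-2h}$, this is optimal up to the value of $C$.

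*Key words and phrases.* Regression graph, Oracle inequality, Weak learning hypothesis, Log-concave measure.

## 1. Introduction

A method of adaptive partitioning is meant to find a good partition whenever one exists. Guarantees of this kind are available when the cuts come from a fixed hierarchy [4], or when the empirical error is minimized over all trees [27]. Greedy methods such as CART [6] choose one cut at a time, and their risk bounds restrict the regression function. It is required to satisfy a weak learning or impurity decrease condition [15] [9], to be monotone [5], or to have a ridge expansion of controlled norm [8].

Merging cells improves the greedy bounds exponentially. This was discovered by Mansour and McAllester [18] and carried over to regression by Kalai [13]. Caponnetto and Smale [7] combined merges with cuts of arbitrary orientation, so as to leave the shape of the cells unconstrained. They proved a risk bound under a weak learning hypothesis, which they verified on a reproducing kernel Hilbert space. For uniformly random hyperplanes, however, their hypothesis forces the regression function to be continuous, as one sees by testing it on measures with two atoms. It therefore leaves open whether the algorithm benefits from the existence of a good partition.

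We show that it does, once the random cuts are replaced by best cuts. An *oblique tree* is a binary decision tree with half-spaces at the nodes and constants at the leaves. Our risk bound (Theorem 1 in Subsection 2.3) has the following consequence, in which $\mathcal E$ denotes the expected squared error.

**Corollary 1.** *For every $\eta>0$ there is a constant $K$ with the following property. Let $\rho$ be a probability measure on $\mathbb R^d\times[-M,M]$ with $\rho_X\le\Lambda\mu$, where $\mu$ is a probability measure with log-concave density. Let $h\ge1$, $0<\varepsilon,\delta<1$, $m\ge3$, and*

$$T=\left\lceil K^h\Lambda^\eta\varepsilon^{-2-\eta}\right\rceil,\qquad m\ge K\,\frac{dT\log m+\log(1/\delta)}{\varepsilon^2}.$$

*Run the Algorithm with best cuts on $m$ samples. With probability at least $1-\delta$, the estimator $\hat f_T$ obtained after $T$ splits satisfies*

$$\mathcal E[\hat f_T]\le\inf\{\mathcal E[f]\mid f\text{ an oblique tree of depth at most }h\}+M^2\varepsilon .$$

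A tree of depth $h$ may have $2^h$ leaves, so the price of greediness is polynomial in that size, with an exponent independent of $d$. To our knowledge, no polynomial bound of this kind was known for a greedy partitioning method with unrestricted regression function. Theorem 1 also allows triangulations and deep ReLU networks as competitors. In fixed dimension it applies to every distribution on inputs of finite precision, and to trees and graphs of any depth.

The underlying fact is Theorem 2 in Section 3. Under a log-concave measure, the characteristic function of an intersection of $h$ half-spaces agrees, outside a set of measure $\varepsilon$, with a superposition of single half-spaces of total weight at most

$$\left[C\left(1+\frac{\log(1/\varepsilon)}h\right)\right]^h. \tag{1}$$

The division by $h$ is what makes Corollary 1 polynomial. Treating the facets separately gives $[C\log(h/\varepsilon)]^h$, which equals $N^{\Theta(\log\log N)}$ when $N=2^h=1/\varepsilon$. To obtain (1) we must control how many facets can be close to a point at once, and this without any assumption on the angles between them.

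Superpositions of half-spaces were studied for smooth functions by Barron [3] and by Kůrková, Kainen and Kreinovich [17]. For intersections of half-spaces, the Gaussian approximation of [16] uses polynomials of degree $O(\varepsilon^{-2}\log h)$. On the Boolean cube, Hansen and Podolskii [12] decompose a half-space according to binary scales, and a recent preprint [23] bounds a related weight for products of half-spaces and for threshold trees. Our Example 2 is in the same spirit. The geometric part of our proof is modeled on the cap coverings of Bárány and Larman [2], and uses the determinant which defines Vaidya's volumetric barrier [26]. The analysis of one greedy step follows [7], with the comparison to an arbitrary competitor made as in [8]; see [14] and [10] for related agnostic bounds. The main new ingredients are the estimate (1) and the matching lower bound.

Our bounds count splits and samples. A best cut can be found in time $m^{O(d)}$, and we make no claim of polynomial time when $d$ grows. Nor do we claim that the powers of $2^h$ and $\varepsilon$ in Corollary 1 are optimal.

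Section 2 presents the competitors, the Algorithm and the risk bound. Section 3 proves Theorem 2 and applies it to neural networks. Appendix A contains two auxiliary propositions, Appendix B the geometric estimate behind (1), and Appendix C the lower bound. The letters $C,C_0,C_1,C_2$ denote absolute constants not smaller than 1, and $C$ may change from line to line.

## 2. The regression problem

Let $X=\mathbb R^d$, and let $(x_1,y_1),\dots,(x_m,y_m)$ be independent samples from a probability measure $\rho$ on $X\times[-M,M]$. We write $\rho_X$ for the law of $x$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E[y\mid x]$. The expected and empirical errors are

$$\mathcal E[f]=\int(f(x)-y)^2d\rho,\qquad \hat{\mathcal E}[f]=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,$$

so that $\mathcal E[f]-\mathcal E[f_\rho]=\|f-f_\rho\|_\rho^2$. The abbreviation a.e. refers to $\rho_X$.

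### 2.1. Polyhedral models

A *cut* is a set $c=\{\ell>0\}$, where $\ell$ is an affine function, possibly constant. The set of all cuts is $\mathcal C$. An *$h$-polyhedron* is an intersection $P=\{\ell_1>0,\dots,\ell_h>0\}$ of $h$ cuts.

**Definition 1.** The class $\mathcal F(N,h)$ consists of the Borel functions $f:X\to[-M,M]$ such that, for every real $t$, there are $h$-polyhedra $P_1,\dots,P_N$, possibly empty, with

$$\chi_{\{f>t\}}=\chi_{P_1}+\dots+\chi_{P_N}\quad\text{a.e.}$$

**Definition 2.** The *scale pattern* of a point $x\in P=\{\ell_1>0,\dots,\ell_h>0\}$ is

$$\sigma(x)=\big(\lfloor\log_2\ell_1(x)\rfloor,\dots,\lfloor\log_2\ell_h(x)\rfloor\big)\in\mathbb Z^h .$$

Our only hypothesis concerns the inputs.

**Hypothesis 1.** For $h\ge1$ and $0<\varepsilon<1$ there is a number $n_h(\varepsilon)\ge1$ with the following property. Every $h$-polyhedron coincides a.e. with some $P=\{\ell_1>0,\dots,\ell_h>0\}$ for which there is $J\subset\mathbb Z^h$ satisfying

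$$\#J\le n_h(\varepsilon),\qquad \rho_X\{x\in P\mid\sigma(x)\notin J\}\le\varepsilon .$$

We put $W_h(\varepsilon)=C_0^h\,n_h(\varepsilon)$, where $C_0$ is the constant of Proposition 3 below.

**Example 1.** Let $\rho_X\le\Lambda\mu$, where $\mu$ is a probability measure with log-concave density. This covers nondegenerate Gaussian measures and all bounded densities on convex bodies. Theorem B1, applied with $\varepsilon/\Lambda$, shows that Hypothesis 1 holds with

$$W_h(\varepsilon)=\left[C\left(1+\frac{\log(\Lambda/\varepsilon)}h\right)\right]^h. \tag{2}$$

For $u\ge0$ and $0<a\le1$ we have $1+u/h\le a^{-1}e^{au/h}$. Consequently

$$W_h(\varepsilon)\le(C/a)^h(\Lambda/\varepsilon)^a. \tag{3}$$

**Example 2.** Let $\rho_X$ be any distribution on the grid $Z=\mathbb Z^d\cap[-2^q,2^q]^d$, with $q\ge1$. Given a cut $c$, consider the affine functions $\ell$ with $\ell\ge1$ on $Z\cap c$ and $\ell\le-1$ on $Z\setminus c$. They form a nonempty polyhedron, which has a vertex because $Z$ affinely spans $X$. By Cramer's rule, the coefficients of a vertex are at most $(d+1)!\,2^{qd}$ in absolute value. For this $\ell$, the function $\lfloor\log_2\ell\rfloor$ takes at most $Cd(q+\log2d)$ values on $Z\cap c$. Hypothesis 1 therefore holds with

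$$W_h(\varepsilon)=[Cd(q+\log2d)]^h. \tag{4}$$

In both Examples a closed half-space agrees a.e. with an open one. Hence Definition 1 covers the following functions with values in $[-M,M]$.

1. An oblique tree of depth at most $h$ belongs to $\mathcal F(2^h,h)$.
2. A feedforward network with $n$ ReLU or threshold units, and an affine output clipped to $[-M,M]$, belongs to $\mathcal F(2^n,n+1)$. Its depth and weights are arbitrary. Indeed, each activation pattern defines an intersection of $n$ half-spaces on which the unclipped output is affine.
3. If $\rho_X$ has bounded support, any function of the outcomes of $n$ cuts belongs to $\mathcal F(C_dn^d,d+1)$, where $C_d$ depends only on $d$. This includes every tree or graph with $n$ splits. To see it, enclose the support in a large simplex and triangulate the arrangement [19, §6.5]. In Example 2, first move the hyperplanes off the grid, and at the end translate the triangulation by a small generic vector.

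### 2.2. The algorithm

The Algorithm maintains a partition $\mathcal P_t$ of $X$. On each cell, the estimator $\hat f_t$ is the mean of the sample outputs in that cell, or zero if there are none.

At iteration $t$, let $B_t=\lceil\sqrt{2t+5}\rceil$ and divide $[-M,M]$ into $2B_t$ intervals of length $M/B_t$. Each interval defines a *bin* $b$, the union of the cells on which $\hat f_{t-1}$ takes a value in that interval. The *move* $(b,c)$ merges these cells into one, and then splits it into $b\cap c$ and $b\setminus c$.

**Algorithm.**

- Start from $\mathcal P_0=\{X\}$.
- For $t=1,\dots,m$, among the moves $(b,c)$ with $c\in\Omega_t$, apply one which leaves the smallest empirical error.
- Return $\hat f=\hat f_{\hat T}$, where $\hat T$ minimizes $\hat{\mathcal E}[\hat f_t]+2C_1M^2\,td\log m/m$ over $1\le t\le m$.

The constant $C_1$ is that of Proposition 2. The moves and the numbers $B_t$ are those of [7]. We have changed the stopping rule and the candidate sets $\Omega_t$.

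We speak of *best cuts* when $\Omega_t=\mathcal C$. Approximate optimization is also allowed. We assume only that, for some $0<\kappa\le1$ and every merged bin $b$, the set $\Omega_t$ contains a cut whose split of $b$ lowers the empirical error by at least $\kappa$ times the largest possible amount. Best cuts correspond to $\kappa=1$.

Let $\mathcal G_t$ be the class of functions computed by acyclic decision graphs with at most $t$ nodes labeled by cuts, and at most $t+1$ leaves labeled by values in $[-M,M]$. A merge identifies leaves and a split turns a leaf into a node, so $\hat f_t\in\mathcal G_t$.

### 2.3. Error analysis

**Theorem 1.** *Assume Hypothesis 1. Let $f\in\mathcal F(N,h)$, $m\ge3$, $0<\delta<1$, and set*

$$A_T=N\,W_h\!\left(\frac1{2NT}\right).$$

*(i) For each $1\le T\le m$, with probability at least $1-\delta$,*

$$\mathcal E[\hat f_T]\le\mathcal E[f]+CM^2\left(\frac{A_T^2}{\kappa\sqrt T}+\sqrt{\frac{Td\log m+\log(1/\delta)}m}\right).$$

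*(ii) With probability at least $1-\delta$, the output of the Algorithm satisfies*

$$\|\hat f-f_\rho\|_\rho^2\le3\|f-f_\rho\|_\rho^2+CM^2\left(\left(\frac{A_m^4\,d\log m}{\kappa^2m}\right)^{1/3}+\frac{\log(1/\delta)}m\right).$$

The Algorithm uses neither $N$ nor $h$, so $f$ may be chosen to minimize these bounds. In both Examples, if $f_\rho\in\mathcal F(N,h)$ and all parameters other than $m$ are fixed, (ii) gives the rate $m^{-1/3}$ up to logarithms. The rate obtained in [7], for random cuts under the weak learning hypothesis, is $m^{-1/6}$ up to logarithms.

We write $\|g\|_{\mathcal C}\le V$ if

$$g(x)=\int\chi_{\{\ell>0\}}(x)\,d\lambda(\ell)\quad\text{for all }x\in X,$$

where $\lambda$ is a signed measure of total variation at most $V$ on the affine functions. In that case Fubini's theorem gives

$$|\mathrm{cov}(u,g)|\le V\sup_{c\in\mathcal C}|\mathrm{cov}(u,\chi_c)| \tag{5}$$

for every bounded random variable $u$ and every joint law of $u$ and $x$.

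The proof below uses Theorem 2 of Section 3, and Propositions 1 and 2, which are proved in Appendix A.

*Proof of Theorem 1.* We first replace $f$ by a superposition of cuts. Set $t_j=-M+2Mj/T$. The function

$$-M+\frac{2M}T\sum_{j=0}^{T-1}\chi_{\{f>t_j\}}$$

takes values in $[-M,M]$ and differs from $f$ by at most $2M/T$. Expand each term into $N$ polyhedra, and replace each polyhedron by the function given by Theorem 2(i) with $\varepsilon=1/(2NT)$. The result $g_T$ satisfies

$$|g_T|\le M\ \text{a.e.},\qquad\|g_T\|_{\mathcal C}\le3MA_T,\qquad\int|g_T-f|\,d\rho_X\le\frac{3M}T .$$

Since $|g_T+f-2y|\le4M$, it follows that

$$\mathcal E[g_T]\le\mathcal E[f]+12M^2/T. \tag{6}$$

On the sample, the Algorithm competes with any superposition of cuts.

**Proposition 1.** *Let $\|g\|_{\mathcal C}\le V$ with $V\ge M$. For every sample and every $t\ge1$,*

$$\hat{\mathcal E}[\hat f_t]\le\hat{\mathcal E}[g]+\frac{4V^2}{\kappa\sqrt t}.$$

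The next statement transfers this comparison to expected errors.

**Proposition 2.** *Fix $0<\theta\le1/2$ and $g$ with $|g|\le M$ a.e. With probability at least $1-\delta$, for all $1\le t\le m$ and all $u\in\mathcal G_t$,*

$$(1-\theta)\|u-f_\rho\|_\rho^2\le(1+\theta)\|g-f_\rho\|_\rho^2+\hat{\mathcal E}[u]-\hat{\mathcal E}[g]+C_1M^2\,\frac{td\log m+\log(1/\delta)}{\theta m}.$$

To prove (i), let $r=(Td\log m+\log(1/\delta))/m$. Excess risks are at most $4M^2$, so we may assume $r\le1/4$. The two Propositions, with $g=g_T$ and $\theta=\sqrt r$, give

$$\mathcal E[\hat f_T]-\mathcal E[g_T]\le\frac{36M^2A_T^2}{\kappa\sqrt T}+(8+C_1)M^2\sqrt r .$$

Adding (6) proves (i).

To prove (ii), put $a=A_m^2/\kappa\ge1$ and $\omega=d\log m/m$. We may assume $a^2\omega<1$. Apply the Propositions with $g=g_m$ and $\theta=1/2$. By the choice of $\hat T$,

$$\|\hat f-f_\rho\|_\rho^2\le3\|g_m-f_\rho\|_\rho^2+CM^2\left(\min_{1\le t\le m}\left(\frac a{\sqrt t}+t\omega\right)+\frac{\log(1/\delta)}m\right).$$

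Since $1<(a/\omega)^{2/3}<1/\omega\le m$, the integer $t=\lceil(a/\omega)^{2/3}\rceil$ is admissible. It bounds the minimum by $3(a^2\omega)^{1/3}$. We conclude with (6) and $1/m\le(a^2\omega)^{1/3}$. □

*Proof of Corollary 1.* Choose a tree $f$ with values in $[-M,M]$ whose risk is within $M^2\varepsilon/3$ of the infimum. Take $N=2^h$, and apply (3) with $a=\eta/(8+4\eta)$. This gives $A_T\le(C/a)^h(\Lambda T)^a$, and hence

$$\frac{A_T^2}{\sqrt T}\le(C/a)^{2h}\left(\frac{\Lambda^{\eta/2}}T\right)^{1/(2+\eta)}.$$

For $K$ large enough in terms of $\eta$, we have $T\le m$, and each of the two error terms in Theorem 1(i) is at most $M^2\varepsilon/3$. □

## 3. Covariance estimate for polyhedra

We begin by showing that each scale pattern costs a weight which is only exponential in $h$. The cost does not depend on the scales or on the position of the facets.

**Proposition 3.** *Let $P=\{\ell_1>0,\dots,\ell_h>0\}$, and let $J\subset\mathbb Z^h$ be finite. There is a function $g$ with*

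$$\|g\|_{\mathcal C}\le C_0^h\,\#J,\qquad0\le g\le\chi_P,$$

*which equals 1 at every $x\in P$ with $\sigma(x)\in J$.*

*Proof.* Let $\psi$ be the continuous function which vanishes outside $(1/2,2)$, equals 1 at 1, and is linear on $[1/2,1]$ and on $[1,2]$. Then $\sum_{j\in\mathbb Z}\psi(2^{-j}u)=1$ for $u>0$. As $\psi$ is Lipschitz with compact support,

$$\psi(u)=\int e^{i\xi u}\hat\psi(\xi)\,d\xi,\qquad a:=\int|\hat\psi|<\infty .$$

Define on $\mathbb R^h$

$$F(u)=\sum_{j\in J+\{0,1,2\}^h}\ \prod_{i=1}^h\psi(2^{-j_i}u_i).$$

This function takes values in $[0,1]$ and vanishes outside the open positive orthant. It equals 1 if, for some $n\in J$, we have $2^{n_i}\le u_i\le2^{n_i+2}$ for all $i$. Dilations preserve the $L^1$ norm of the Fourier transform, so

$$F(u)=\int e^{i\xi\cdot u}\hat F(\xi)\,d\xi,\qquad\int|\hat F|\le(3a)^h\,\#J. \tag{7}$$

The exponentials in (7) have infinite variation. We remove this difficulty by averaging over dilations, which leave the orthant invariant. Fix a smooth probability density $w$ supported in $[1,2]$, write $\boldsymbol\ell=(\ell_1,\dots,\ell_h)$, and set

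$$g(x)=\int F(\tau\boldsymbol\ell(x))\,w(\tau)\,d\tau .$$

The properties of $F$ show that $0\le g\le\chi_P$, and that $g(x)=1$ when $x\in P$ and $\sigma(x)\in J$.

The function $k(s)=\int e^{i\tau s}w(\tau)\,d\tau$ belongs to the Schwartz class, so $k(s)=\int_{p<s}k'(p)\,dp$. By (7),

$$g(x)=\int\hat F(\xi)\,k(\xi\cdot\boldsymbol\ell(x))\,d\xi=\iint\mathrm{Re}\big(\hat F(\xi)k'(p)\big)\,\chi_{\{\xi\cdot\boldsymbol\ell-p>0\}}(x)\,dp\,d\xi .$$

Each function $\xi\cdot\boldsymbol\ell-p$ is affine, and the total weight is at most $\|k'\|_{L^1}(3a)^h\#J$. □

**Theorem 2.** *Assume Hypothesis 1, and let $0<\varepsilon<1$.*

*(i) For every $h$-polyhedron $P$ there is a function $g$ such that*

$$\|g\|_{\mathcal C}\le W_h(\varepsilon),\qquad0\le g\le\chi_P\ \text{a.e.},\qquad\rho_X\{g\ne\chi_P\}\le\varepsilon .$$

*(ii) Let $f=\sum_{j=1}^Nv_j\chi_{P_j}$ a.e., where the $P_j$ are $h$-polyhedra and $|v_j|\le M$. There is a set $G$ with $\rho_X(G)\ge1-\varepsilon$ such that, for every probability measure $\nu$ on $G$,*

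$$\mathrm{var}_\nu(f)\le V\sup_{c\in\mathcal C}|\mathrm{cov}_\nu(f,\chi_c)|, \tag{8}$$

*with $V=MN\,W_h(\varepsilon/N)$.*

*Proof.* For (i), apply Proposition 3 to the polyhedron and the set $J$ provided by Hypothesis 1. For (ii), apply (i) to each $P_j$ with $\varepsilon/N$, obtaining functions $g_j$. Put $g=\sum_jv_jg_j$ and $G=\{f=g\}$. If $\nu$ is carried by $G$, then $\mathrm{var}_\nu(f)=\mathrm{cov}_\nu(f,g)$, and (5) applies. □

Inequality (8) is the weak learning hypothesis of [7], with the best cut in place of the root mean square over random cuts. Let us see what the Theorem says in the two Examples.

**Example 1.** By (2), an oblique tree of depth $h$ with values in $[-M,M]$ satisfies (8) with

$$V=M\left[C\left(1+\frac{\log(\Lambda/\varepsilon)}h\right)\right]^h .$$

Theorem C1 shows that this is optimal up to the value of $C$ when $\Lambda=1$, $h$ is even and $\varepsilon\le e^{-2h}$. In particular, the exceptional set cannot be dispensed with.

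Theorem 2 also bounds the advantage of deep networks over shallow ones.

**Corollary 2.** *For every $\eta>0$ there is a constant $K$ with the following property. Let $\rho_X$ be as in Example 1, and let $f$ be a feedforward network with $n\ge1$ ReLU or threshold units, of arbitrary depth and weights, clipped to $[-M,M]$. For $0<\varepsilon<1$, some linear combination $u$ of at most $K^n\Lambda^\eta\varepsilon^{-2-\eta}$ characteristic functions of cuts satisfies $\|u-f\|_\rho\le M\varepsilon$.*

*Proof.* Take $g_T$ from the proof of Theorem 1, with $N=2^n$, $h=n+1$ and $T=\lceil24/\varepsilon^2\rceil$. Then $\|g_T-f\|_\rho^2\le6M^2/T\le M^2\varepsilon^2/4$.

We use Maurey's sampling argument [3]. Draw $s$ cuts independently from the normalized total variation of the measure representing $g_T$, and average them with the appropriate signs and normalization. The expected squared distance from $g_T$ is at most $(3MA_T)^2/s$. Thus $s=\lceil36A_T^2/\varepsilon^2\rceil$ suffices, and (3) with $a=\min(1,\eta/4)$ completes the proof. □

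Exponential dependence on $n$ is necessary already on an interval, because of the sawtooth functions of [24].

**Example 2.** Fix $d$, and let $f$ be any tree or graph with $n$ splits and values in $[-M,M]$. By (4) and the triangulation in Subsection 2.1, $A_T=O_d(n^dq^{d+1})$. With best cuts, the first error term in Theorem 1(i) falls below $M^2\varepsilon$ after

$$O_d\big(n^{4d}q^{4d+4}\varepsilon^{-2}\big)$$

splits. We may also take $\rho$ to be the empirical measure, and use only (6) and Proposition 1. On *every* data set with inputs in $Z$, that many iterations then bring the training error within $M^2\varepsilon$ of that of the best graph with $n$ splits.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $e_t=\hat{\mathcal E}[\hat f_t]-\hat{\mathcal E}[g]$, and consider iteration $t$. For a bin $b$ of empirical mass $p_b>0$, let $\mathbb E_b$, $\mathrm{var}_b$ and $\mathrm{cov}_b$ refer to the empirical measure conditioned on $b$.

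Merging the cells of $b$ raises the empirical error by

$$p_b\,\mathrm{var}_b(\hat f_{t-1})\le\frac{p_bM^2}{4B_t^2}.$$

Splitting $b$ by $c$ then lowers it by $p_b\,\mathrm{cov}_b^2(y,\chi_c)/\mathrm{var}_b(\chi_c)$, read as zero if the denominator vanishes [7, Proposition A2]. This is at least $4p_b\,\mathrm{cov}_b^2(y,\chi_c)$.

Let $e(b)=\mathrm{var}_b(y)-\mathbb E_b(y-g)^2$. By (5),

$$e(b)\le\mathrm{var}_b(y)-\mathrm{var}_b(y-g)\le2\,\mathrm{cov}_b(y,g)\le2V\sup_c|\mathrm{cov}_b(y,\chi_c)| .$$

Hence some cut in $\Omega_t$ gains at least $\kappa p_b\,e(b)_+^2/V^2$. The bins are unions of cells, so $\sum_bp_b\,e(b)\ge e_{t-1}$. By convexity, $\sum_bp_b\,e(b)_+^2\ge(e_{t-1})_+^2$.

The selected move is at least as good as the average, over the $2B_t$ bins, of the best move for each bin. Bins without samples contribute zero to this average. Therefore

$$e_t\le e_{t-1}-\frac{\kappa\,(e_{t-1})_+^2}{2B_tV^2}+\frac{M^2}{8B_t^3}.$$

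Set $u_t=\kappa e_t/V^2$. Since $\sqrt t\le B_t\le3\sqrt t$,

$$u_t\le u_{t-1}-\frac{(u_{t-1})_+^2}{6\sqrt t}+\frac1{8t^{3/2}}. \tag{9}$$

We have $u_t\le1$ for all $t$, because $\hat{\mathcal E}[\hat f_t]\le M^2$. This proves the claim $u_t\le4/\sqrt t$ for $t\le16$. For larger $t$ we use induction. The right side of (9) is increasing in $u_{t-1}\le1$, so

$$u_t\le\frac4{\sqrt{t-1}}-\frac{8/3-1/8}{(t-1)\sqrt t}\le\frac4{\sqrt t}.$$

The last step uses $4/\sqrt{t-1}-4/\sqrt t\le2/((t-1)\sqrt t)$. □

*Proof of Proposition 2.* By scaling, assume $M=1$. Write $R(u)=\|u-f_\rho\|_\rho^2$ and $\hat R(u)=\hat{\mathcal E}[u]-\hat{\mathcal E}[f_\rho]$. We use the inequality of Lee, Bartlett and Williamson in the form of [11, Theorem 11.4]. For a class $\mathcal G$ of functions bounded by 1, and $\alpha,\beta>0$, $0<\theta\le1/2$, it states that

$$\Pr\Big(\exists u\in\mathcal G:\ R(u)-\hat R(u)\ge\theta(\alpha+\beta+R(u))\Big)\le14\,\mathcal N\!\left(\frac{\beta\theta}{20}\right)\exp\left(-\frac{\theta^2(1-\theta)\alpha m}{214(1+\theta)}\right).$$

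Here $\mathcal N$ is the largest covering number of $\mathcal G$ in the empirical $L^1$ metric on $m$ points.

Take $\mathcal G=\mathcal G_t$ and $\beta=1/(\theta m)$. Cuts have at most $(m+1)^{d+1}$ traces on $m$ points, and the edges of the graph can be placed in at most $(2t+1)^{2t}$ ways. Rounding the leaf values, we obtain

$$\mathcal N\big(1/(20m)\big)\le(m+1)^{(d+1)t}(2t+1)^{2t}(41m)^{t+1}\le e^{Ctd\log m}.$$

Choose $\alpha=C(td\log m+\log(1/\delta))/(\theta^2m)$, with $C$ so large that the probability above is at most $\delta/(2m)$. Outside an event of probability $\delta/2$, for all $t\le m$ and $u\in\mathcal G_t$,

$$(1-\theta)R(u)\le\hat R(u)+C\,\frac{td\log m+\log(1/\delta)}{\theta m}.$$

The variable $(g-y)^2-(f_\rho-y)^2$ is bounded by 4 in absolute value, and has mean $R(g)$ and second moment at most $16R(g)$. By Bernstein's inequality, with probability at least $1-\delta/2$,

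$$\hat R(g)\le(1+\theta)R(g)+\frac{C\log(2/\delta)}{\theta m}.$$

Adding the last two inequalities proves the Proposition. □

## Appendix B. Estimates over log-concave measures

**Theorem B1.** *Let $\mu$ be a probability measure with log-concave density on $\mathbb R^d$, let $P=\{\ell_1>0,\dots,\ell_h>0\}$, and let $0<\varepsilon<1$. There is $J\subset\mathbb Z^h$ such that*

$$\#J\le\left[C\left(1+\frac{\log(1/\varepsilon)}h\right)\right]^h,\qquad\mu\{x\in P\mid\sigma(x)\notin J\}\le\varepsilon .$$

We use three classical results, in which $|\cdot|$ denotes volume.

- *Vaaler* [25]. Every section of $[-1/2,1/2]^n$ by a $k$-dimensional linear subspace has $k$-dimensional volume at least 1.
- *Milman* [20]. Every centrally symmetric convex body in $\mathbb R^k$ can be covered by at most $C_2^k$ translates of some ellipsoid of the same volume.
- *Rogers and Shephard* [22]. Every convex body $Q\subset\mathbb R^k$ satisfies $|Q-Q|\le4^k|Q|$.

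We first treat Lebesgue measure on a ball. Let $1\le k\le h$, let $\ell_1,\dots,\ell_h$ be affine functions on $\mathbb R^k$ with gradients $a_1,\dots,a_h$, and let $U$ be the ball of radius $\sqrt k$ centered at the origin.

For $x\in P$, let $L_x$ be the $(h+k)\times k$ matrix whose rows are the vectors $a_i/\ell_i(x)$, followed by the rows of the identity matrix. Put

$$D(x)=\det(L_x^\top L_x)^{1/2}.$$

Its reciprocal will bound from below the volume of a neighborhood of $x$ on which the scale pattern is nearly constant.

For $S\subset\{1,\dots,h\}$, let $v_S$ be the square root of the Gram determinant of $(a_i)_{i\in S}$, with $v_\emptyset=1$. The identity $\det(I+A^\top A)=\det(I+AA^\top)$ and the expansion in principal minors give

$$D(x)^2=\sum_S\frac{v_S^2}{\prod_{i\in S}\ell_i(x)^2}. \tag{10}$$

When several facets are nearly parallel, they can all be close to $x$ at once, but then $v_S$ is small. The next estimate shows that the two effects compensate.

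**Proposition B1.** *For $0<s<1$,*

$$\int_{P\cap\frac32U}D(x)^{1-s}dx\le(16/s)^h .$$

*Proof.* A standard normal variable $\gamma_1$ has density less than $1/2$. Hence, for every real $t$,

$$\mathbb E|\gamma_1+t|^{s-1}\le1+\frac12\int_{-1}^1(|u|^{s-1}-1)\,du=\frac1s. \tag{11}$$

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$, and let $S=\{i_1,\dots,i_r\}$ satisfy $v_S>0$. In the coordinates given by Gram–Schmidt orthogonalization of $a_{i_1},\dots,a_{i_r}$,

$$\ell_{i_j}(\gamma)=w_j\gamma_j+(\text{an affine function of }\gamma_1,\dots,\gamma_{j-1}),$$

where $w_j>0$ and $w_1\cdots w_r=v_S$. Integrate over $\gamma_r,\dots,\gamma_1$ in this order, using (11) each time. We obtain

$$\mathbb E\left(\frac{v_S}{\prod_{i\in S}|\ell_i(\gamma)|}\right)^{1-s}\le s^{-\#S}.$$

The function $u\mapsto u^{(1-s)/2}$ is subadditive, so (10) yields

$$\mathbb E\big[\chi_P(\gamma)D(\gamma)^{1-s}\big]\le(1+1/s)^h\le(2/s)^h .$$

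On $\frac32U$ the Gaussian density is at least $(2\pi)^{-k/2}e^{-9k/8}\ge8^{-h}$, and the claim follows. □

**Proposition B2.** *For every $0<\varepsilon<1$ there is $J\subset\mathbb Z^h$ such that*

$$\#J\le\left[C\left(1+\frac{\log(1/\varepsilon)}h\right)\right]^h,\qquad|\{x\in P\cap U\mid\sigma(x)\notin J\}|\le\varepsilon|U| .$$

*The same holds with any ellipsoid of $\mathbb R^k$ in place of $U$.*

*Proof.* The statement is invariant under invertible affine maps, so it suffices to treat the ball. Put

$$\Delta=(32^h/\varepsilon)^2,\qquad E=\{x\in P\cap U\mid D(x)\le\Delta\},\qquad J=\sigma(E).$$

By Markov's inequality and Proposition B1 with $s=1/2$, the set $(P\cap U)\setminus E$ has volume at most $\varepsilon$. This is at most $\varepsilon|U|$, because $U\supset[-1,1]^k$. It remains to count $J$.

For $x\in E$, consider

$$Z_x=\{y\in\mathbb R^k\mid\|L_x(y-x)\|_\infty\le1/2\}.$$

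The map $y\mapsto L_x(y-x)$ multiplies $k$-dimensional volumes by $D(x)$, and carries $Z_x$ onto a central section of the unit cube. Vaaler's theorem gives $|Z_x|\ge1/D(x)$.

Every $y\in Z_x$ satisfies

$$\|y-x\|_2\le\frac{\sqrt k}2,\qquad\frac12\le\frac{\ell_i(y)}{\ell_i(x)}\le\frac32\quad(1\le i\le h).$$

Hence $Z_x\subset P\cap\frac32U$ and $\|\sigma(y)-\sigma(x)\|_\infty\le1$. Moreover, $D(y)\ge(2/3)^hD(x)$ by (10). For $0<s<1$ it follows that

$$\int_{Z_x}D(y)^{1-s}dy\ge(2/3)^hD(x)^{-s}\ge(2/3)^h\Delta^{-s}. \tag{12}$$

Choose one point $x\in E$ for each pattern in $J$. A point $y$ lies in at most $3^h$ of the corresponding sets $Z_x$, since their patterns must all be within distance 1 of $\sigma(y)$. Summing (12) and using Proposition B1, we get

$$\#J\le(72/s)^h\Delta^s .$$

Finally take $s=h/\log\Delta$, which belongs to $(0,1)$. The bound becomes

$$\#J\le\left[144e\left(\log32+\frac{\log(1/\varepsilon)}h\right)\right]^h.\qquad\square$$

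*Proof of Theorem B1.* The functions $\ell_i$ depend only on the projection of $x$ onto the span of their gradients, which has dimension $k\le h$. If $k=0$, there is at most one pattern. Otherwise, by Prékopa's theorem [21], the projection of $\mu$ has a log-concave density $\varphi$. We may therefore assume that $\mu$ is this measure on $\mathbb R^k$.

Let $\varphi^*=\sup\varphi$. Integrating $\sqrt{\varphi(x)\varphi(x_0)}\le\varphi((x+x_0)/2)$ over $x$, and taking the supremum over $x_0$, we find that $\varphi^*$ is finite and

$$\int\sqrt{\varphi^*\varphi}\le2^k .$$

Put $\tau=2^{-k-1}\varepsilon$ and $Q=\{\varphi>\tau^2\varphi^*\}$. Outside $Q$ we have $\varphi\le\tau\sqrt{\varphi^*\varphi}$, so $\mu(Q)\ge1-\varepsilon/2$. The set $Q$ is convex and satisfies $0<|Q|\le1/(\tau^2\varphi^*)$. It is therefore bounded, and every Borel set $A$ satisfies

$$\mu(A)\le\varphi^*|A|\le\tau^{-2}|A|/|Q|. \tag{13}$$

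The symmetric set $Q-Q$ contains a translate of $Q$. By the theorems of Milman and of Rogers and Shephard, $Q$ is covered by at most $C_2^k$ ellipsoids, each of volume at most $4^k|Q|$. Apply Proposition B2 to each of them, with

$$\varepsilon'=\frac{\varepsilon\tau^2}{2(4C_2)^k}$$

in place of $\varepsilon$, and let $J$ be the union of the resulting sets of patterns. By (13), the points of $P\cap Q$ with pattern outside $J$ have measure at most $C_2^k\tau^{-2}4^k\varepsilon'=\varepsilon/2$. Since $\log(1/\varepsilon')\le3\log(1/\varepsilon)+Ch$ and $C_2^k\le C_2^h$, the cardinality of $J$ is as claimed. □

## Appendix C. A lower estimate over orthants

**Theorem C1.** *Let $h\ge2$ be even, and let $\mu$ have the log-concave density $2^{-h}e^{-\|x\|_1}$ on $\mathbb R^h$. Let $f(x)=\prod_{i=1}^h\mathrm{sign}(x_i)$, which agrees almost everywhere with a tree of depth $h$. Suppose that $0<\varepsilon\le e^{-2h}$, that $\mu(G)\ge1-\varepsilon$, and that (8) holds for every probability measure on $G$. Then*

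$$V\ge\left(\frac{\log(1/\varepsilon)}{6h}\right)^h .$$

*Proof.* Put $\beta=h^{-1}\log(1/\varepsilon)\ge2$. By Frullani's integral,

$$p(u)=\frac{e^{-|u|}-e^{-e^\beta|u|}}{2\beta|u|}$$

is a probability density on $\mathbb R$. Let $\nu$ be the corresponding product measure on $\mathbb R^h$. Since $p(u)\le(e^\beta/\beta)\,e^{-|u|}/2$,

$$\nu(\mathbb R^h\setminus G)\le(e^\beta/\beta)^h\varepsilon=\beta^{-h}. \tag{14}$$

We have $\mathbb E_\nu f=0$, and we claim that every cut satisfies

$$|\mathbb E_\nu f\chi_c|\le(\pi/\beta)^h. \tag{15}$$

Indeed,

$$\int\mathrm{sign}(u)\,e^{izu}p(u)\,du=\frac i\beta S(z),\qquad S(z)=\arctan z-\arctan(e^{-\beta}z).$$

The odd function $S$ is bounded by $\pi/2$, vanishes at 0 and at infinity, and has variation at most $\pi$ on $(0,\infty)$. For $c=\{w\cdot x>t\}$ with $w\ne0$, put $H(r)=\prod_iS(rw_i)$. Then $H$ vanishes at 0 and at infinity, and has variation at most $h\pi(\pi/2)^{h-1}$ on $(0,\infty)$.

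The sine integral $\mathrm{Si}(z)=\int_0^z\sin r\,dr/r$ is bounded by 2, and $\mathrm{Si}(Rz)\to\frac\pi2\mathrm{sign}(z)$ as $R\to\infty$. By dominated convergence,

$$\mathbb E_\nu f\chi_c=\frac1\pi\lim_{R\to\infty}\int_0^R\mathbb E_\nu\big[f(x)\sin(r(w\cdot x-t))\big]\frac{dr}r .$$

The expectation under the integral is the imaginary part of $(i/\beta)^he^{-irt}H(r)$. As $h$ is even, it equals $\pm\beta^{-h}H(r)\sin(rt)$. Integration by parts now gives

$$|\mathbb E_\nu f\chi_c|=\frac1{\pi\beta^h}\left|\int_0^\infty\mathrm{Si}(rt)\,H'(r)\,dr\right|\le\frac{2h(\pi/2)^{h-1}}{\beta^h}\le\left(\frac\pi\beta\right)^h,$$

which is (15).

Let $\nu'$ be $\nu$ conditioned on $G$. By (14), the conditioning changes the mean of a function bounded by 1 by at most $2\beta^{-h}\le1/2$. Consequently

$$\mathrm{var}_{\nu'}(f)\ge\frac34,\qquad|\mathrm{cov}_{\nu'}(f,\chi_c)|\le\frac{\pi^h+4}{\beta^h}\le2\left(\frac\pi\beta\right)^h .$$

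Inequality (8) for $\nu'$ yields $V\ge\frac38(\beta/\pi)^h\ge(\beta/6)^h$. □
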